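# One pass streaming algorithms for learning mixtures of rectangles in $\mathbb{R}^d$ with nearly optimal memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one pass algorithm that learns a mixture of $k$ uniform distributions over rectangles in $\mathbb{R}^d$, to $L^1$ error $\epsilon$, from an arbitrarily ordered stream of samples. It uses $\tilde O(kd)$ bits of memory, with only polylogarithmic dependence on $1/\epsilon$, and outputs a mixture of $k$ rectangles. Chang's algorithm for this problem makes $2\ell+2$ passes and uses $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$ memory. We also reduce the number of samples from $(kd/\epsilon)^{\Omega(d)}$ to $k^{O(1)}(dL)^{O(\min\{d,\log 2k\})}/\epsilon^2$, where $L$ is polylogarithmic in the parameters.

The memory is optimal up to logarithmic factors, whatever the number of passes. For algorithms with small memory and few passes, the exponent $\min\{d,\log 2k\}$ is optimal up to a constant factor when $\epsilon$ is small. A second one pass algorithm, which needs more samples and memory, computes its output in time polynomial in $k$, $d$ and $L$.

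## 1 Introduction

A statistical model with few parameters is often fitted to a data set that can only be read sequentially. One would like to read the data once and to store little more than the parameters. Two things stand in the way. An accurate fit needs far more samples than there are parameters, and the samples may arrive in an order that makes every prefix unrepresentative.

We study this question for **mixtures of $k$ uniform distributions over axis-aligned rectangles in $\mathbb{R}^d$**. The rectangles may overlap. Independent samples from the mixture density $F$ are arranged in a stream in **arbitrary order**. With probability at least $1-\delta$, the algorithm must output a function $G$ with $\int|F-G|\le\epsilon$.

Chang [6] solved the problem in every dimension, for $F$ supported in the unit cube and bounded by a known number $w$. For any $\ell\ge1$, his algorithm makes $2\ell+2$ passes and uses $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$ memory. We show that neither the trade-off between passes and memory nor the exponential term is necessary.

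### 1.1 Our results

We assume only that the one-dimensional marginal densities of $F$ are bounded by $w$, which follows from the assumption in [6]. Our bounds involve the quantities

$$L=\Theta\!\left(\log\frac w\epsilon+\log^3(2kd)\right),\qquad r=\Theta(\min\{d,\log 2k\}),\qquad \Gamma=2k(dL)^r .$$

The main result, Theorem 2, is a **one pass** algorithm that outputs a mixture of $k$ rectangles with error at most $\epsilon$. It works on any stream of length $N\ge\Gamma^{O(1)}\epsilon^{-2}\log(1/\delta)$ and uses

$$O\big((kdL+\log(1/\delta))(L+\log N)\big)$$

bits of memory. Below, $\tilde O$ hides powers of $L$, $\log N$ and $\log(1/\delta)$.

| | passes | memory | samples |
|---|---|---|---|
| Chang [6] | $2\ell+2$ | $\tilde O(k^2d^4\epsilon^{-2/\ell}+(4k)^d)$ | more than $(kdw/\epsilon)^{4d}$ |
| Theorem 2 | $1$ | $\tilde O(kd)$ | $\tilde O(\Gamma^{O(1)}/\epsilon^2)$ |
| Theorem 6 | $1$ | $\tilde O((kd)^{O(1)})$ | $\Gamma^{O(\log 2d)}/\epsilon^2$ |

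Two lower bounds hold even for randomly ordered streams and $w=2$. Every algorithm needs $\Omega(kd\log(1/\epsilon))$ bits (Theorem 10). If $k\ge8$, $d\ge2$ and $\epsilon$ is small enough in terms of $k$ and $d$, then the product of samples, memory and passes is at least $(dL)^{\Omega(r)}/\epsilon^2$ (Theorem 11).

#### 1.1.1 Discussion of results

For fixed $k$, our sample bound is polynomial in $d$. For fixed $d$, it is polynomial in $k$. In both cases it depends on the error as $\epsilon^{-2}$ times a polylogarithmic factor.

The algorithm of Theorem 2 spends $\tilde O(kd^3)$ time on each sample. After the pass it performs a search that stays within the memory bound but takes time exponential in $kdL$. The algorithm of Theorem 6 replaces the search by a polynomial time computation. It pays with more memory, a factor $\log 2d$ in the exponent of the sample bound, and an output that need not be a mixture of $k$ rectangles. We do not know whether one algorithm can have the advantages of both.

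### 1.2 Overview of methods

The starting point is a geometric inequality. If two mixtures of $k$ rectangles are far apart in $L^1$, then they give noticeably different probabilities to some rectangle that restricts only $O(\log k)$ coordinates. The inequality is linear, and its constant does not depend on weights or side lengths. Linearity is the reason that $\epsilon^{-2}$ appears in the sample bound.

There are too many such rectangles to keep a counter for each. We fold them all into one bounded random function, called a *probe*, which is evaluated through a product of $d$ small matrices. A probe separates any two distant mixtures with constant probability. Hence $\tilde O(kd)$ probes separate $F$ from every distant candidate at once, and the algorithm only has to record their averages over the stream.

#### 1.2.1 Comparison to the algorithm in [6]

The algorithm in [6] locates the faces of the rectangles, and it needs two passes for each refinement of their positions. It then estimates the mass of up to $(4k)^d$ cells. Its tests use a fine $d$-dimensional grid, which the sample must populate. Our algorithm locates nothing during the pass, and its accuracy depends only on the averages of a few bounded functions.

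### 1.3 Related work

Chang and Kannan [7] introduced the problem for $d\le2$, and Guha and McGregor [14] improved their bounds. The pass-memory lower bound of [7] concerns a more general task, in which the density may have many more than $k$ steps and only the first $k$ must be learned. It does not apply here. For general $d$, we know of no published improvement on [6].

Standard tools give two other baselines. One can store a subsample and apply a sample-efficient learner for mixtures [4], but the memory is then polynomial in $1/\epsilon$. One can also sketch the histogram of the data on a fine grid, in the manner of Gilbert *et al.* [12] and Thaper *et al.* [18], and search for a mixture with a similar sketch. This takes one pass and little memory, but the histogram is accurate only after $(kdw/\epsilon)^{\Omega(d)}$ samples. Theorem 2 avoids both costs.

Chen and Moitra [9] proved that a mixture of $k$ subcubes of the Boolean cube is determined by its moments of order $2\log k$. Theorem 3 is a quantitative counterpart for rectangles with arbitrary endpoints. Its recursion resembles that of Ehrenfeucht and Haussler [11] for decision trees. Fitting a mixture to averages of random functions is the compressive learning approach of Gribonval *et al.* [13]. Our probes combine the sketches of [3, 8] with the recursive tensor sketching of Ahle *et al.* [1].

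The decoder in Section 5 follows the hierarchical tensor sketching scheme of Peng *et al.* [17]. For our class of densities, we prove an $L^1$ guarantee that needs no assumption on singular values.

Theorem 11 builds on Braverman *et al.* [5] and on Dagan and Shamir [10]. The bound for noisy parities in [10] already gives the dependence on $d$. We add the dependence on $\log(1/\epsilon)$, with a direct proof.

### 1.4 Problem Setup

Logarithms are to base 2, and $0<\epsilon,\delta<1/2$. A **cell** is a product of nonempty intervals $[a,b)\subseteq[0,1)$. Its **order** is the number of its sides that differ from $[0,1)$. The unknown density is

$$F=\sum_{i=1}^kp_i\frac{\mathbf 1_{R_i}}{\mathrm{vol}(R_i)},$$

where the $R_i\subseteq[0,1)^d$ are cells and the weights $p_i\ge0$ sum to 1. Every one-dimensional marginal density of $F$ is at most $w$, so $w\ge1$.

The stream $X$ consists of $N$ independent samples from $F$. Their order may depend on their values, but not on the coins of the algorithm. The memory of our algorithms includes their random bits and all working space.

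Let $t$ be the least integer with $(3/2)^t>2k$. For a large absolute constant $C_0$, put

$$r=\min\{d,t\},\qquad L=\left\lceil C_0\left(\log\frac w\epsilon+\log^3(2kd)\right)\right\rceil,\qquad\Gamma=2k(dL)^r.$$

The constants in exponents of $\Gamma$ will not depend on $C_0$. We write $\|\cdot\|_1$ for the $L^1$ norm, $\|\cdot\|_2$ for the Euclidean norm of a vector or array, and $\|\cdot\|_{op}$ for the operator norm.

## 2 Main algorithm: Match$(d,k)$

### 2.1 Preliminaries

#### 2.1.1 Rounding to a grid

**Definition 1** A **grid cell** is a cell whose endpoints are multiples of $2^{-L}$. A **grid mixture** is a mixture of $k$ uniform distributions on grid cells, with weights that are multiples of $2^{-L}$. A **$K$-combination** is a real linear combination of at most $K$ indicator functions of grid cells.

There are $2^{O(kdL)}$ grid mixtures, and the difference of any two is a $2k$-combination. The following property is proved in Appendix A.

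**Property 1** *Let $c$ be a constant and let $C_0$ be large enough in terms of $c$. There is a grid mixture $F^\circ$ with*

$$\|F-F^\circ\|_1\le5kdw2^{-L}\le\epsilon\,\Gamma^{-c\log 2d}.$$

*This remains true if $L$ is increased and $\Gamma$ is redefined accordingly.*

#### 2.1.2 Walks on expanders

To save random bits, we use the hitting property of a random walk on an explicit expander of constant degree.

**Fact 1 (Ajtai, Komlós and Szemerédi [2]; see also [15])** *From $O(n+m)$ random bits one can generate $m$ strings in $\{0,1\}^n$, one after another, in working space $O(n+\log m)$ and nearly linear time per string, with the following guarantee. For every set $U\subseteq\{0,1\}^n$ of density at least $1/40$, the probability that none of the strings lies in $U$ is $2^{-\Omega(m)}$.*

#### 2.1.3 Probes

The algorithm has one subroutine, whose analysis we postpone to Section 3.

**Theorem 1** *There are an explicit number $1\le\Lambda\le\Gamma^{O(1)}$ and a procedure **Probe**$(d,k)$ that turns a random seed of $O(dL)$ bits into a function $\phi:[0,1)^d\to[-\sqrt{2d},\sqrt{2d}]$ with the following properties.*

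1. *For every $2k$-combination $f$,*
$$\Pr\left[\Big|\int\phi f\Big|\ge\frac{\|f\|_1}{2\Lambda}\right]\ge\frac1{40}.$$
2. *Given the seed, $\phi(x)$ can be computed to within $2^{-L}$ in space $O(dL)$ and time $d^2L^{O(1)}$. Given also a grid mixture $G$, the integral $\int\phi G$ can be computed to within $2^{-L}$ in additional space $O(dL)$.*

### 2.2 The Algorithm

Let $\tau=\epsilon/(20\Lambda)$ and $m=\lceil C_1(kdL+\log(1/\delta))\rceil$, where $C_1$ is a large constant.

> **Algorithm Match$(d,k)$**
>
> 1. Store the random bits with which Fact 1 generates $m$ seeds for **Probe**$(d,k)$. Call the resulting functions $\phi_1,\dots,\phi_m$.
> 2. In one pass, compute $z_i=\frac1N\sum_{x\in X}\phi_i(x)$ for all $i$, evaluating each term to within $2^{-L}$.
> 3. Enumerate the grid mixtures $G$. Output the first one for which the computed value of $\int\phi_iG$ is within $2\tau$ of $z_i$ for every $i$.

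**Theorem 2** *There is an absolute constant $C$ such that the following holds when $N\ge\Gamma^C\epsilon^{-2}\log(1/\delta)$. With probability at least $1-\delta$, **Match**$(d,k)$ outputs a mixture $G$ of $k$ uniform distributions on cells with $\|F-G\|_1\le\epsilon$. It makes one pass, uses $O((kdL+\log(1/\delta))(L+\log N))$ bits of memory, and spends $\tilde O(kd^3)$ time per sample.*

**Proof:** By Property 1, both $2^{-L}$ and $\sqrt{2d}\,\|F-F^\circ\|_1$ are at most $\tau/3$.

Condition on the probes. The averages in Step 2 do not depend on the order of the stream. By Hoeffding's inequality, $O(d\tau^{-2}\log(m/\delta))$ samples suffice for the average of every $\phi_i$ to be within $\tau/3$ of $\int\phi_iF$, with probability at least $1-\delta/2$. Our hypothesis provides that many samples. On this event,

$$\Big|z_i-\int\phi_iF^\circ\Big|\le\tau\quad\text{for all }i.\tag{1}$$

Now fix a grid mixture $G$ with $\|G-F^\circ\|_1>\epsilon/2$. By Theorem 1 and Fact 1, except with probability $2^{-\Omega(m)}$, some $i$ satisfies

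$$\Big|\int\phi_i(G-F^\circ)\Big|\ge\frac{\epsilon}{4\Lambda}=5\tau.\tag{2}$$

There are $2^{O(kdL)}$ choices of $G$. So with probability at least $1-\delta/2$, each of them has such an index.

Suppose that both events occur. By (1), $F^\circ$ passes the test in Step 3, so there is an output. Any $G$ that passes satisfies $|\int\phi_i(G-F^\circ)|\le\tau+2\tau+\tau$ for all $i$. By (2), it lies within $\epsilon/2$ of $F^\circ$, and hence within $\epsilon$ of $F$.

The algorithm stores $O(dL+m)$ random bits, $m+1$ counters of $O(L+\log N)$ bits, and one candidate of $O(kdL)$ bits. It regenerates the seeds whenever they are needed and reuses the working space of **Probe**$(d,k)$. Each sample costs $m$ probe evaluations and counter updates. $\square$

## 3 An algorithm for generating probes

For a function $f$ on $[0,1)^n$, let

$$D_t(f)=\max\left\{\Big|\int_Bf\Big|:\ B\text{ is a grid cell of order at most }t\right\}.$$

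When $n=0$, $f$ is a scalar and $D_t(f)=\|f\|_1=|f|$. The construction rests on the next theorem, which holds for every integer $t\ge0$ and is proved in Section 4.

**Theorem 3** *If $f$ is a $K$-combination on $[0,1)^n$ and $K<(3/2)^t$, then*

$$\|f\|_1\le10^t\binom{n+t}{t}D_t(f).$$

We first restate this in terms of a Euclidean norm. Let $\mathcal I$ be the set of dyadic intervals in $[0,1)$ of length at least $2^{-L}$, including $[0,1)$ itself. A **dyadic cell** is a product of members of $\mathcal I$. Let $\rho$ be the power of two with $1/(4dL)<\rho\le1/(2dL)$. For a set of coordinates $v\subseteq[d]$ and a function $f$ on $[0,1)^v$, define

$$\|f\|_*^2=\frac14\sum_{B\text{ dyadic}}\rho^{2\,\mathrm{order}(B)}\Big(\int_Bf\Big)^2 .$$

With $t$ and $r$ as in Section 1.4, put $\Lambda=2\cdot20^t\rho^{-2r}$. Then $\Lambda\le\Gamma^{O(1)}$.

**Lemma 4** *Every $2k$-combination $f$ on $[0,1)^v$ satisfies $\|f\|_1\le\Lambda\|f\|_*$.*

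**Proof:** A grid cell of order at most $t$ has order at most $r$. It is a disjoint union of at most $(2L)^r$ dyadic cells of the same order. The Cauchy–Schwarz inequality therefore gives $D_t(f)\le2(2L)^{r/2}\rho^{-r}\|f\|_*$. For $n=|v|$ we have $\binom{n+t}t=\sum_i\binom ni\binom ti\le2^td^r$. Apply Theorem 3 and use $d\sqrt{2L}\le1/\rho$. $\square$

### 3.1 The Algorithm

Fix a power of two $b$, called the **width**, and let $\{\mathbf e_a:a\in\mathbb Z_b\}$ be the standard basis of $\mathbb R^b$. For each coordinate $j$, draw

- four-wise independent uniform signs $\sigma_j(a,I)$, for $a\in\mathbb Z_b$ and $I\in\mathcal I$;
- pairwise independent uniform shifts $\pi_j(I)\in\mathbb Z_b$, for $I\in\mathcal I$.

These $2d$ families are independent of one another. With the usual polynomial hash functions, they take $O(d(L+\log b))$ random bits in all.

Let $P_{j,I}$ be the signed permutation matrix that sends $\mathbf e_a$ to $\sigma_j(a,I)\mathbf e_{a+\pi_j(I)}$. Put $\rho_I=1$ for $I=[0,1)$ and $\rho_I=\rho$ otherwise. For $v=\{j_1<\dots<j_n\}$, define

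$$A_j(y)=\sum_{I\in\mathcal I:\ y\in I}\rho_IP_{j,I},\qquad S_v(x)=\tfrac12A_{j_n}(x_{j_n})\cdots A_{j_1}(x_{j_1})\,\mathbf e_0 .$$

Since $\|A_j(y)\|_{op}\le1+\rho L\le1+1/(2d)$, we always have $\|S_v(x)\|_2\le1$. Write $S_vf=\int f(x)S_v(x)\,dx$.

**Lemma 5** *For every integrable $f$ on $[0,1)^v$,*

$$\mathbb E\|S_vf\|_2^2=\|f\|_*^2\qquad\text{and}\qquad\mathbb E\|S_vf\|_2^4\le(1+2/b)^d\|f\|_*^4 .$$

**Proof:** Consider first a single coordinate $j$. Let $u_\alpha$ be fixed Euclidean vectors indexed by pairs $\alpha=(a,I)$, and let $U=\sum_\alpha\|u_\alpha\|_2^2$. For $c\in\mathbb Z_b$, put

$$u'_c=\sum_{\alpha=(a,I):\ a+\pi_j(I)=c}\sigma_j(\alpha)u_\alpha .$$

Let $\chi_{\alpha\beta}$ indicate that $\alpha$ and $\beta$ are sent to the same $c$. For $\alpha\ne\beta$ this has probability at most $1/b$. We have

$$\sum_c\|u'_c\|_2^2=U+2\sum_{\alpha<\beta}\chi_{\alpha\beta}\,\sigma_j(\alpha)\sigma_j(\beta)\langle u_\alpha,u_\beta\rangle .$$

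By four-wise independence, this has mean $U$ and variance at most $\frac4b\sum_{\alpha<\beta}\|u_\alpha\|_2^2\|u_\beta\|_2^2\le2U^2/b$.

Now take the array whose entry at $(a,I_1,\dots,I_n)$ is $\frac12\rho_{I_1}\cdots\rho_{I_n}\int_{I_1\times\dots\times I_n}f$ if $a=0$, and zero otherwise. Its norm is $\|f\|_*$. Apply the operation above for coordinate $j_1$ to the indices $(a,I_1)$, treating the remaining indices as those of the vectors $u_\alpha$. Continue with $j_2,\dots,j_n$. The final array is $S_vf$.

Each step uses fresh randomness. It therefore preserves the expected squared norm and multiplies the expected fourth power of the norm by at most $1+2/b$. $\square$

> **Algorithm Probe$(d,k)$**
>
> Take the width with $d\le b<2d$. Draw $S_{[d]}$ and, independently, a vector $\xi\in\{\pm1\}^b$ with four-wise independent uniform entries. Return $\phi(x)=\langle\xi,S_{[d]}(x)\rangle$.

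**Proof of Theorem 1:** The seed has $O(dL)$ bits, and $|\phi|\le\sqrt b$. For a fixed vector $u$ we have $\mathbb E\langle\xi,u\rangle^2=\|u\|_2^2$ and $\mathbb E\langle\xi,u\rangle^4\le3\|u\|_2^4$. By Lemma 5, $Y=\int\phi f$ satisfies $\mathbb EY^2=\|f\|_*^2$ and $\mathbb EY^4\le3e^2\|f\|_*^4$. The Paley–Zygmund inequality gives

$$\Pr\big[|Y|\ge\|f\|_*/2\big]\ge\frac{(3/4)^2}{3e^2}>\frac1{40}.$$

Together with Lemma 4, this proves part 1.

To evaluate $\phi(x)$, keep one vector of length $b$ and apply the matrices $A_j(x_j)$ in turn. Each is a weighted sum of $L+1$ signed permutations, determined by the first $L$ bits of $x_j$. Round the vector to $O(L)$ bits per entry after each step. Every partial product has norm at most 2, so the total error can be kept below $2^{-L}$.

The average of $S_{[d]}$ over a grid cell is obtained by replacing each $A_j$ with its average over the $j$th side. This is an average of at most $2^L$ matrices $A_j(y)$, which can be applied to the vector one at a time. The same bounds on norms and rounding errors hold. Summing over the $k$ cells of $G$ with their weights proves part 2. $\square$

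## 4 Detecting a difference on few coordinates

We cut one coordinate at three quantiles of the endpoints. This reduces $f$ to a marginal, which has one dimension fewer, and five functions that each involve at most two thirds as many cells. Only the latter use up one of the $t$ coordinates that a test cell may restrict.

**Proof of Theorem 3:** Write $\beta(n,t)=10^t\binom{n+t}t$. We use induction on $n+t$. The cases $n=0$ and $K=0$ are immediate, and $t=0$ forces $K=0$. So let $n,t,K\ge1$, and write

$$f(y,z)=\sum_{i=1}^Kc_i\mathbf 1_{I_i}(y)\mathbf 1_{B_i}(z),\qquad y\in[0,1),\quad z\in[0,1)^{n-1}.$$

List the endpoints of the $I_i$, with multiplicity, as $y_1\le\dots\le y_{2K}$. Let $p=\lfloor2K/3\rfloor+1$, so that $2K/3<p\le K$. Partition $[0,1)$ into the possibly empty intervals

$$J_0=[0,y_p),\quad J_1=[y_p,y_K),\quad J_2=[y_K,y_{2K+1-p}),\quad J_3=[y_{2K+1-p},1).$$

Put $M_a(z)=\int_{J_a}f(y,z)\,dy$ and $M=\sum_aM_a$. The marginal $M$ is a $K$-combination in dimension $n-1$, and $D_t(M)\le D_t(f)$.

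*The outer intervals.* For $a\in\{0,3\}$, let $f_a=f\,\mathbf 1_{J_a}(y)$. At most $p-1\le2K/3$ of the $I_i$ meet $J_a$, so $f_a$ is a combination of at most $2K/3$ grid cells. Restricting the first side of a cell raises its order by at most one. Hence $D_{t-1}(f_a)\le D_t(f)$.

*The inner intervals.* For $a\in\{1,2\}$, let $f_a=(f-M_a/|J_a|)\mathbf 1_{J_a}(y)$, or $f_a=0$ if $J_a$ is empty. The $i$th term of $f$ contributes at most two cells to $f_a$. It contributes nothing unless $I_i$ has an endpoint in the interior of $J_a$, and there are at most $K-p<K/3$ such endpoints. So $f_a$ is a combination of at most $2K/3$ grid cells. Moreover,

$$\int_{I\times B}f_a=\int_{(I\cap J_a)\times B}f-\frac{|I\cap J_a|}{|J_a|}\int_{J_a\times B}f,$$

which shows that $D_{t-1}(f_a)\le2D_t(f)$.

*The difference between the inner intervals.* Let $\theta=|J_1|/(|J_1|+|J_2|)$, or $\theta=0$ if both intervals are empty. Put $h=(1-\theta)M_1-\theta M_2$. The $i$th term contributes a multiple of $\mathbf 1_{B_i}$ to $h$. This multiple is zero unless $I_i$ has an endpoint in the interior of $J_1\cup J_2$, and there are at most $2K-2p<2K/3$ such endpoints. So $h$ is a combination of at most $2K/3$ grid cells, and $D_{t-1}(h)\le D_t(f)$.

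We now reassemble $f$. Since $M_1=\theta(M_1+M_2)+h$ and $M_2=(1-\theta)(M_1+M_2)-h$,

$$\|M_1\|_1+\|M_2\|_1\le\|M-M_0-M_3\|_1+2\|h\|_1\le\|M\|_1+\|f_0\|_1+\|f_3\|_1+2\|h\|_1 .$$

Also $\|f\|_1\le\sum_{a=0}^3\|f_a\|_1+\|M_1\|_1+\|M_2\|_1$. Therefore

$$\|f\|_1\le\|M\|_1+2\|f_0\|_1+2\|f_3\|_1+\|f_1\|_1+\|f_2\|_1+2\|h\|_1 .$$

By induction, the first term is at most $\beta(n-1,t)D_t(f)$. Because $2K/3<(3/2)^{t-1}$, each of the other five terms is at most $2\beta(n,t-1)D_t(f)$. Pascal's identity gives $\beta(n-1,t)+10\beta(n,t-1)=\beta(n,t)$. $\square$

## 5 Decoding in polynomial time

In this section we increase $L$ by $\lceil\log(1/\delta)\rceil$ and redefine $\Gamma$, $\rho$ and $\Lambda$ accordingly.

**Theorem 6** *There are an absolute constant $C$ and a one pass algorithm such that the following holds when $N\ge\Gamma^{C\log2d}/\epsilon^2$. With probability at least $1-\delta$, the algorithm outputs a description of a function $G$ with $\|F-G\|_1\le\epsilon$. The memory, the time per sample, the time after the pass, and the time to evaluate $G$ at a point are all polynomial in $k$, $d$, $L$ and $\log N$.*

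We use the following consequence of the heavy hitters algorithm of Larsen *et al.* [16], with the listed entries estimated by CountSketch [8].

**Fact 2** *Let $u\in\mathbb Z^n$ be given by a stream of additive updates of total magnitude at most $M$, and let $s\ge1$. In one pass, with probability at least $1-n^{-2}$, one can find a vector $\tilde u$ with $O(s)$ nonzero entries such that $\|\tilde u-u\|_\infty\le\|u-u'\|_2$ for every $u'$ with at most $s$ nonzero entries. The memory, update time and decoding time are polynomial in $s$, $\log n$ and $\log M$.*

### 5.1 Estimates from the data stream

Fix a binary tree of height $\lceil\log d\rceil$ whose leaves are the $d$ coordinates and whose internal nodes have two children. Identify each node $v$ with the set of leaves below it, and put $\bar v=[d]\setminus v$. For any set $v$ of coordinates, let $V_v$ be the span of the indicators of the projections to $[0,1)^v$ of the $k$ cells of $F^\circ$.

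Take $n_0=\lceil\log(12d/\delta)\rceil$ independent copies of the construction in Section 3.1, each of sufficiently large width $b_0=\Theta(k^2d)$. Let $T_v(x)$ be the concatenation of the copies of $S_v(x)$, divided by $n_0$. This vector has $b=n_0b_0$ entries and norm at most 1. As an exception, let $T_\emptyset$ be the first standard basis vector. Write $T_vf=\int fT_v$ and $\Lambda'=2n_0\Lambda$.

**Lemma 7** *With probability at least $1-\delta/3$, whenever $v$ is a node or the complement of a node,*

$$\|f\|_1\le\Lambda'\|T_vf\|_2\quad\text{for all }f\in V_v.\tag{3}$$

**Proof:** The case $v=\emptyset$ is trivial. Otherwise choose a basis of $V_v$ that is orthonormal for $\|\cdot\|_*$, and consider the Gram matrix of its image under one copy of $S_v$. By Lemma 5 and polarization, this matrix has mean $I$ and entries of variance $O(d/b_0)$. Its expected squared Frobenius distance from $I$ is thus $O(k^2d/b_0)$.

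By Markov's inequality, with probability at least $1/2$ we have $\|S_vf\|_2\ge\|f\|_*/2$ throughout $V_v$. By Lemma 4, one such copy implies (3). A union bound over at most $4d$ sets finishes the proof. $\square$

For a vector-valued function $g$, write $\|g\|=\int\|g(x)\|_2\,dx$. For each node $v$, define

$$g_v(x_v)=T_{\bar v}F^\circ(x_v,\cdot),\qquad\Omega_v=\int F^\circ(x)\,T_{\bar v}(x_{\bar v})\,T_v(x_v)^{\top}dx .$$

At the root, the first entry of $g_v$ is $F^\circ$ itself. If $v$ has children $u$ and $u'$, define also

$$C_v=\int F^\circ(x)\;T_{\bar v}(x_{\bar v})\otimes T_u(x_u)\otimes T_{u'}(x_{u'})\,dx .$$

We write $C_v[q,q']\in\mathbb R^b$ for the contraction of the last two indices with vectors $q$ and $q'$. Finally, let

$$Q=2b\Lambda',\qquad\tau_v=\epsilon(3Q^3)^{-\mathrm{depth}(v)},\qquad\eta=\epsilon(3Q^3)^{-\lceil\log d\rceil}.$$

Then $2\le Q\le\Gamma^{O(1)}$, and $\eta\le\tau_v$ for all $v$.

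**Lemma 8** *Within the resources of Theorem 6, with probability at least $1-2\delta/3$, one can find estimates satisfying $\|\hat\Omega_v-\Omega_v\|_2\le\eta$ at all nodes, $\|\hat C_v-C_v\|_2\le\eta$ at all internal nodes, and $\|\hat g_v-g_v\|\le\eta$ at all leaves.*

**Proof:** Let $\hat\Omega_v$ and $\hat C_v$ be the corresponding averages over the stream. Their summands are rationals with a common denominator of polynomial length, so we compute them exactly.

For the leaves we use Haar coefficients, as in [12]. For a dyadic interval $I$, let $h_I$ be $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $g$ be one entry of $g_v$, where $v=\{j\}$. Then

$$g=\gamma_0+\sum_{|I|>2^{-L}}\gamma_I\frac{h_I}{|I|},\qquad\gamma_0=\int g,\qquad\gamma_I=\int gh_I .$$

Since $g$ is a $k$-combination, at most $s=2kL+1$ of its $2^L$ coefficients are nonzero. Let $\hat\gamma$ be the empirical version of $\gamma$. A sample $x$ contributes the relevant entry of $T_{\bar v}(x_{\bar v})$ times the vector $(1,(h_I(x_j))_I)$. This contribution has at most $L+1$ nonzero entries and norm at most $\sqrt{L+1}$.

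We have described $O(db)$ averages of independent vectors of norm at most $\sqrt{L+1}$. By the second moment bound and McDiarmid's inequality, with probability at least $1-\delta/3$ each of them is within Euclidean distance

$$\zeta=\sqrt{L+1}\left(\|F-F^\circ\|_1+O\Big(\sqrt{\log(db/\delta)/N}\Big)\right)$$

of its value under $F^\circ$.

We do not store the vectors $\hat\gamma$. Instead we clear denominators and apply Fact 2 to each of them. The total failure probability is at most $db\,2^{-2L}\le\delta/3$. Each result has $O(s)$ nonzero entries and is within $2\zeta$ of $\gamma$ in every entry. Since $\|h_I\|_1=|I|$, the function $\hat g_v$ with these coefficients satisfies $\|\hat g_v-g_v\|=O(bs\zeta)$.

Finally, $\eta\ge\epsilon\,\Gamma^{-O(\log2d)}$. Property 1 and the hypothesis on $N$ therefore make all the errors at most $\eta$. $\square$

### 5.2 The Algorithm

> **Algorithm Assemble$(d,k)$**
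>
> 1. In one pass, compute the estimates of Lemma 8.
> 2. For each node $v$ other than the root, compute $W_v=(\hat\Omega_v^\top\hat\Omega_v+\tau_v^2I)^{-1}\hat\Omega_v^\top$.
> 3. Output the matrices $W_v$, the arrays $\hat C_v$ and the leaf functions $\hat g_v$. They define $G$ by the recursion
> $$q_v=W_v\hat g_v,\qquad\hat g_v(x_u,x_{u'})=\hat C_v[q_u(x_u),q_{u'}(x_{u'})],$$
> where $u,u'$ are the children of $v$, and $G$ is the first entry of $\hat g_{\mathrm{root}}$.

Assume from now on that the conclusions of Lemmas 7 and 8 hold. For a node $v$ other than the root, define an operator on functions on $[0,1)^d$ by

$$(\Pi_vf)(x_v,x_{\bar v})=\big\langle q_v(x_v),\,T_vf(\cdot,x_{\bar v})\big\rangle .$$

**Lemma 9** *If $\|\hat g_v-g_v\|\le\tau_v$, then $\|q_v\|\le Q$, the operator $\Pi_v$ has norm at most $Q$ on $L^1$, and $\|\Pi_vF^\circ-F^\circ\|_1\le\frac32Q^2\tau_v$.*

**Proof:** We drop the subscript $v$ from $g,q,W,\Omega,\tau$. Let $M$ be any $b\times b$ matrix. Each entry of $Mg$ lies in $V_v$, and its image under $T_v$ is the corresponding row of $M\Omega$. By (3),

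$$\|Mg\|\le b\Lambda'\|M\Omega\|_{op}=\tfrac Q2\|M\Omega\|_{op}.\tag{4}$$

The singular value decomposition of $\hat\Omega$ shows that $W\hat\Omega$, $\hat\Omega W$ and $I-\hat\Omega W$ have operator norm at most 1. It also gives

$$\|W\|_{op}\le\frac1{2\tau},\qquad\|(I-\hat\Omega W)\hat\Omega\|_{op}\le\frac\tau2 .$$

Since $\|\hat\Omega-\Omega\|_{op}\le\tau$, it follows that $\|W\Omega\|_{op}\le3/2$ and $\|(I-\hat\Omega W)\Omega\|_{op}\le3\tau/2$. By (4),

$$\|q\|\le\|Wg\|+\|W(\hat g-g)\|\le\tfrac34Q+\tfrac12\le Q .$$

This bounds the norm of $\Pi_v$ as well, because $\|T_v(x)\|_2\le1$.

Next, we have the identity

$$g-\Omega q=(I-\hat\Omega W)g+\hat\Omega W(g-\hat g)+(\hat\Omega-\Omega)q .$$

Using (4) for the first term, we get $\|g-\Omega q\|\le\frac34Q\tau+\tau+Q\tau\le3Q\tau$.

For each $x_v$, the function $(F^\circ-\Pi_vF^\circ)(x_v,\cdot)$ lies in $V_{\bar v}$. Its image under $T_{\bar v}$ is $g(x_v)-\Omega q(x_v)$. Applying (3) and integrating over $x_v$ gives $\|F^\circ-\Pi_vF^\circ\|_1\le3\Lambda'Q\tau\le\frac32Q^2\tau$. $\square$

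**Proof of Theorem 6:** We show that $\|\hat g_v-g_v\|\le\tau_v$ at every node, working upwards. Lemma 8 covers the leaves. Let $v$ have children $u,u'$, and put $\tau=\tau_u=\tau_{u'}$. By Lemma 9,

$$\|\Pi_u\Pi_{u'}F^\circ-F^\circ\|_1\le(Q+1)\cdot\tfrac32Q^2\tau\le\tfrac94Q^3\tau .$$

Integrating against $T_{\bar v}(x_{\bar v})$ turns $\Pi_u\Pi_{u'}F^\circ$ into $C_v[q_u,q_{u'}]$ and turns $F^\circ$ into $g_v$. Since $\|T_{\bar v}(x_{\bar v})\|_2\le1$, these two functions are within $\frac94Q^3\tau$ of each other. Replacing $C_v$ by $\hat C_v$ adds at most $\eta\|q_u\|\|q_{u'}\|\le Q^2\tau$. The total is at most $3Q^3\tau=\tau_v$.

At the root we obtain $\|G-F^\circ\|_1\le\epsilon$, so $\|G-F\|_1\le2\epsilon$. Running the algorithm with $\epsilon/2$ gives the stated error.

Step 2 inverts $O(d)$ rational matrices of polynomial size. Evaluating $G$ contracts $O(d)$ rational arrays along the tree. Both can be done exactly in polynomial time. $\square$

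## 6 Lower bounds

In this section the samples appear in the order in which they were drawn. A **learner** makes $\ell$ passes over $N$ samples and keeps $s$ bits between consecutive samples. Its transitions may be arbitrary measurable functions of its state, the current sample, the current position and a free random string. Its output is determined by the final state and that string. It must achieve error $\epsilon$ with probability at least $2/3$ on every mixture of at most $k$ cells whose density is bounded by 2.

### 6.1 Memory

**Theorem 10** *Every learner has $s\ge kd\log\frac1{44\epsilon}-1$.*

**Proof:** For $\theta\in[0,\frac1{2d}]^{k\times d}$, let $F_\theta$ give weight $1/k$ to each of the disjoint cells

$$\left[\frac{i-1}k,\frac{i-\theta_{i1}}k\right)\times\prod_{j=2}^d[0,1-\theta_{ij}),\qquad i=1,\dots,k .$$

On its support, $F_\theta$ lies between 1 and 2.

Compare $\theta$ with $\theta'$, and rescale the $i$th slab to the unit cube. Consider the points whose $j$th coordinate lies between $1-\theta_{ij}$ and $1-\theta'_{ij}$, and whose other coordinates are below $1-\frac1{2d}$. They belong to exactly one of the two supports. These sets are disjoint for different $(i,j)$, and before rescaling they have volume at least $|\theta_{ij}-\theta'_{ij}|/(2k)$. Hence

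$$\|F_\theta-F_{\theta'}\|_1\ge\frac1{2k}\sum_{i,j}|\theta_{ij}-\theta'_{ij}| .$$

A single output can therefore be correct only for $\theta$ in some $\ell_1$ ball of radius $4k\epsilon$. Such a ball has volume $(8k\epsilon)^{kd}/(kd)!$, which is at most a $(16e\epsilon)^{kd}$ fraction of the parameter cube. Choose $\theta$ uniformly and fix the best random string. Then $2^s(16e\epsilon)^{kd}\ge2/3$, and $16e<44$. $\square$

### 6.2 Samples

**Theorem 11** *Let $k\ge4$, and put*

$$r'=\min\{d,\lfloor\log k\rfloor-1\},\qquad q=\left\lfloor\tfrac18\log\tfrac1\epsilon\right\rfloor,\qquad Z=\binom d{r'}\binom{q+r'-1}{r'-1}.$$

*If $\epsilon$ is below a sufficiently small absolute constant and $Z\le\epsilon^{-1/8}$, then every learner has $Ns\ell\ge10^{-4}Z/\epsilon^2$.*

**Proof:** Suppose that $Ns\ell<10^{-4}Z/\epsilon^2$. Put $\nu=2^{-q}\ge\epsilon^{1/8}$ and $\alpha=2\epsilon/\nu$.

*The hard mixtures.* Let $\mathcal W$ consist of the functions $h(x)=\prod_{j\in J}h_{I_j}(x_j)$, where $|J|=r'$ and the $I_j$ are dyadic intervals whose lengths have product $\nu$. There are $Z/\nu$ such functions, and each point lies in the support of exactly $Z$ of them. They are orthogonal, have mean zero, and satisfy $\int h^2=\int|h|=\nu$.

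Each density $F_h^\pm=1\pm\alpha h$ is at most 2. It is constant on the cells of a partition of size at most $2^{r'}+2r'\le k$, so the learner must succeed on it.

Since $\|F_h^+-F_h^-\|_1=4\epsilon$, no output is correct for both signs. We can therefore fix the random string so that the total variation distance between the final states under $F_h^+$ and $F_h^-$ is at least $1/3$ on average over $h$.

The Kullback–Leibler divergence between $F_h^+$ and $F_h^-$ is at most their $\chi^2$ divergence, which is at most $8\alpha^2\nu=32\epsilon^2/\nu$. Pinsker's inequality gives $N\ge\nu/(144\epsilon^2)$. It follows that $s\ell\le Z/\nu$.

*Blocks.* Let $n=Z^2/\nu^2$. Then $n\le\epsilon^{-1/2}\le N$ and $n\alpha\le1/2$. Pad the stream with ignored samples and divide it into $m$ blocks of length $n$, where $mn\le2N$.

Replace the density $\prod_x(1\pm\alpha h(x))$ of each block by the density $1\pm\alpha\sum_xh(x)$, which is at least $1/2$. By orthogonality, the $\chi^2$ divergence of the old density from the new one is at most

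$$2\big((1+\alpha^2\nu)^n-1-n\alpha^2\nu\big)\le2(n\alpha^2\nu)^2 .$$

The Kullback–Leibler divergence over all blocks is thus $O(Nn\alpha^4\nu^2)=O(\epsilon^{9/8})$. For small $\epsilon$, the average distance between final states is still at least $1/4$ after the replacement.

*Transcripts.* The transcript is the list of states at the ends of all blocks in all passes. The inputs with a given transcript form a product set $E_1\times\dots\times E_m$, with one factor per block. Let $\kappa_i=\ln(1/\mathrm{vol}(E_i))$, and let $\mu_{i,h}$ be the average of $\sum_xh(x)$ over blocks in $E_i$. Probabilities and expectations below refer to the transcript of a uniformly random input.

Once the other blocks are fixed, the transcript is determined by the $\ell$ states at the end of block $i$. The corresponding sets $E_i$ partition the values of that block into at most $2^{s\ell}$ parts. Hence $\Pr[\kappa_i>s\ell+z]\le e^{-z}$ for $z\ge0$. This gives $\mathbb E\kappa_i\le2s\ell$ and $\mathbb E\kappa_i^2\le5(s\ell)^2$.

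We next bound the vector $\mu_i=(\mu_{i,h})_{h\in\mathcal W}$. If it is nonzero, then $\kappa_i>0$, and we let $g=\sum_h\mu_{i,h}h/\|\mu_i\|_2$. This function has mean zero, $\int g^2=\nu$ and $|g|\le\sqrt Z$. So $\int e^{\lambda g}\le e^{\lambda^2\nu}$ for $0<\lambda\le1/\sqrt Z$. Jensen's inequality on $E_i$ yields

$$\lambda\|\mu_i\|_2\le\kappa_i+\lambda^2n\nu .$$

Taking $\lambda=\min\{\sqrt{\kappa_i/(n\nu)},1/\sqrt Z\}$ gives $\|\mu_i\|_2^2\le4n\nu\kappa_i+4Z\kappa_i^2$. Since $Zs\ell\le n\nu$, we conclude that

$$\mathbb E\|\mu_i\|_2^2\le28\,n\nu s\ell.\tag{5}$$

*Comparing the two signs.* Under the modified densities, the probability of a transcript is its uniform probability times $\prod_i(1\pm\alpha\mu_{i,h})$. The Hellinger affinity of the two transcript distributions is therefore

$$B_h=\mathbb E\prod_i\sqrt{1-\alpha^2\mu_{i,h}^2}\ \ge\ 1-\alpha^2\sum_i\mathbb E\mu_{i,h}^2 .$$

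Their squared total variation distance is at most $2(1-B_h)$. Averaging over $h$ and using (5),

$$\frac1{16}\le2\alpha^2\cdot\frac\nu Z\cdot28\,mn\nu s\ell\le448\,\frac{\epsilon^2Ns\ell}Z<0.045 .$$

This is a contradiction. $\square$

**Remark:** Let $k\ge8$, $d\ge2$ and $w=2$, and suppose that $\log(1/\epsilon)$ exceeds a large constant times $\log^4(2kd)$. Then $Z\le(d(q+1))^{r'}\le\epsilon^{-1/8}$, so Theorem 11 applies. Also $q=\Theta(L)$, $q\ge r'^4$ and $2\le r'=\Theta(r)$. Hence

$$Z\ge(dq/r'^2)^{r'-1}\ge(d\sqrt q)^{r'/2}=(dL)^{\Omega(r)} .$$

In this range, Theorems 2 and 11 place the least possible product of samples, memory and passes between $(dL)^{\Omega(r)}/\epsilon^2$ and $k^{O(1)}(dL)^{O(r)}/\epsilon^2$.

## A Proof of Property 1 in Section 2.1

Let $I_{ij}$ be the $j$th side of $R_i$. The bound on the marginals implies $p_i/|I_{ij}|\le w$. Enlarge $I_{ij}$ to the smallest grid interval $I'_{ij}$ that contains it. The uniform densities on the two intervals are at $L^1$ distance

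$$2\left(1-\frac{|I_{ij}|}{|I'_{ij}|}\right)\le\frac{4\cdot2^{-L}}{|I_{ij}|}.$$

The distance between two product densities is at most the sum of the distances between their factors. Enlarging all sides therefore changes $F$ by at most $4kdw2^{-L}$.

Next, round the partial sums of the weights down to multiples of $2^{-L}$. The new weights are nonnegative and sum to 1, and each differs from the old one by at most $2^{-L}$. The result is a grid mixture $F^\circ$ with $\|F-F^\circ\|_1\le5kdw2^{-L}$.

For the second inequality, let $u=\log(2kd)\ge1$. Since $r=O(u)$, we have $\log\Gamma=O(u(u+\log L))$. We may assume $c\ge1$, so it suffices that

$$L\ge\log(w/\epsilon)+O\big(c\,(u^3+u^2\log L)\big).$$

For every $L\ge C_0(\log(w/\epsilon)+u^3)$, both $\log(w/\epsilon)$ and $u^3$ are at most $L/C_0$, and $u^2\log L\le(L/C_0)^{2/3}\log L=O(L/C_0^{2/3})$. The inequality therefore holds once $C_0$ is large enough in terms of $c$. $\square$
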